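# The Price of Selfishness in Multi-Player Bandits without Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous multi-player bandits, Boursier and Perchet (2020) showed that selfish players with similar arm means can learn to match the welfare of Random Serial Dictatorship (RSD). Their regret and their gain from deviating are $O(\log(T)/\Delta^2)$, where $\Delta$ is the smallest gap between a player's means. Cooperative players need no gap, and reach the same benchmark with regret $\widetilde O(\sqrt T)$.

We prove that selfish players do need one. With $M\ge3$ players, however small the heterogeneity, every algorithm has a linear worst-case regret or a linear gain from deviating. The exponent of $\Delta$ above is also optimal. We then determine how much of the benchmark survives. For arbitrary means, the largest fraction of the RSD welfare that an approximate equilibrium can guarantee without a gap is $\Theta(1/\log M)$. With two players the whole benchmark remains attainable, at the minimax rate $\widetilde\Theta(T^{2/3})$.

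## 1. Introduction

In a multi-player bandit problem, $M$ players repeatedly choose among $K$ arms, and those who choose the same arm receive nothing. The model comes from cognitive radios, where the quality of a channel may depend on its user; see Boursier and Perchet (2024) for a survey. Cooperative players who observe collisions can learn the optimal assignment with worst-case regret $\widetilde O(\sqrt T)$ (Boursier et al., 2020; Shi et al., 2021).

A selfish player follows a protocol only if leaving it brings her little. Boursier and Perchet (2020) formalized this as an $\varepsilon$-Nash equilibrium, a requirement later studied for shareable arms by Xu et al. (2023). They proved that it rules out the optimal assignment, and proposed the welfare of RSD as a benchmark instead. For small heterogeneity, their algorithm RSD-GT has regret and $\varepsilon$ of order $\log(T)/\Delta^2$ (their Theorem 7). This says nothing when $\Delta\approx T^{-1/2}$. We ask what can be guaranteed uniformly in $\Delta$.

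Small gaps are a known obstacle in two-sided matching bandits (Liu et al., 2020). The closest work is that of Lin et al. (2024). They compare each player with her best outcome over all ways of breaking ties, and show that a fraction $\Theta(1/\log M)$ of it can be given to everyone at once. Their lower bound does not answer our question, for two reasons.

- Their benchmark is individual, whereas RSD-regret concerns only the *sum* of the rewards. For the sum, ties alone cause no loss, so any obstruction must come from incentives.
- Their construction chooses the priority order. In RSD this order is uniformly random, and ties must be broken before it is drawn.

Their matching upper bound uses a platform that can keep players off free arms. The collision game has no such platform.

Section 2 sets up the problem and extracts two constraints that every equilibrium satisfies. Section 3 gives a linear lower bound in the setting of RSD-GT. Section 4 treats arbitrary means. The longer proofs are in the appendices.

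Our main contribution is the $O(1/\log M)$ bound of Theorem 2. Incentives turn a guarantee on the sum into a guarantee for each player, and a construction on the faces of a Hamming cube makes these guarantees incompatible under a random order. Theorem 3 matches this bound in the collision game itself, by making the allocation rule of Lin et al. enforceable. All our impossibility results remain true if the players know $M$, have identifiers and communicate freely.

## 2. Problem statement

### 2.1 Model

There are $M$ players, $K\ge M$ arms and $T$ rounds. An *instance* is a matrix $\mu\in[0,1]^{M\times K}$ with rows $\mu^j$. The variables $X^j_k(t)$ are independent and Bernoulli with means $\mu^j_k$.

We work with full sensing. When player $j$ pulls arm $k$, she observes $X^j_k(t)$ and whether another player pulled $k$. She earns $X^j_k(t)$ if she is alone and $0$ otherwise. Her total reward is $\mathrm{Rew}^j_T$.

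An instance is *strict* if each row has distinct entries. Its *gap* is the smallest difference between two entries of a row. A profile of rankings $\succ$ is *compatible* with $\mu$ if $k\succ_j k'$ implies $\mu^j_k\ge\mu^j_{k'}$.

In RSD (Abdulkadiroğlu and Sönmez, 1998), the players are ordered uniformly at random and each takes her highest-ranked remaining arm. Let $U_j(\mu,\succ)$ be the expected mean of the arm that $j$ obtains, and let $W=\sum_jU_j$. A strict instance has a single compatible profile, which we omit from the notation.

### 2.2 Robustness without gaps

A strategy profile may depend on $M,K,T$, but not on $\mu$. It is an *$\varepsilon$-Nash equilibrium* at $\mu$ if no player can raise her expected total reward by more than $\varepsilon$ by deviating alone.

**Definition 1.** Let $\rho\in[0,1]$ and $R,\varepsilon\ge0$. A profile is *$(\rho,R,\varepsilon)$-robust* on a set of strict instances if, at each of them, it is an $\varepsilon$-Nash equilibrium and
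$$\sum_{j}\mathbb E[\mathrm{Rew}^j_T]\ge\rho\,T\,W(\mu)-R .$$

For $\rho=1$, this inequality says that the RSD-regret of Boursier and Perchet (2020) is at most $R$. We write $\rho^*(M,K)$ for the supremum of the values of $\rho$ attainable on all strict instances with $R+\varepsilon=o(T)$.

The *semi-heterogeneous* instances we use have all their entries in $I_\delta=[\frac{1-\delta}2,\frac{1+\delta}2]$, where $0<\delta\le\frac12$. They are $\delta$-heterogeneous in the sense of that paper.

### 2.3 Constraints on robust profiles

Fix a profile. Let $x^j_k(\mu)$ be the expected fraction of rounds in which $j$ is alone on arm $k$. Write $(\nu,\mu^{-j})$ for $\mu$ with row $j$ replaced by $\nu$. Consider the inequalities
$$\sum_j\langle\mu^j,x^j(\mu)\rangle\ge\rho W(\mu,\succ)-\bar R,\tag{1}$$
$$\langle\mu^j,x^j(\mu)\rangle\ge\langle\mu^j,x^j(\nu,\mu^{-j})\rangle-\bar\varepsilon.\tag{2}$$

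**Lemma 1.**

(a) If the profile is $(\rho,R,\varepsilon)$-robust on all strict instances, then (1) and (2) hold for every $\mu,j,\nu$ and every compatible $\succ$, with $\bar R=R/T$ and $\bar\varepsilon=\varepsilon/T$.

(b) Suppose it is $(\rho,R,\varepsilon)$-robust on the instances with entries in $I_\delta$ and gap at least $\Delta$, where $0<K\Delta\le\delta$. Then the same holds for all $\mu,\nu$ with entries in $I_\delta$, with
$$\bar R=R/T+4MK\Delta\sqrt{MT},\qquad\bar\varepsilon=\varepsilon/T+6K\Delta\sqrt{MT}.$$

**Proof.** At a strict instance where the profile is robust, (1) is Definition 1. For (2), player $j$ can run her prescribed strategy while replacing each $X^j_k(t)$ by a private Bernoulli draw of mean $\nu_k$. All pulls are then distributed as under $(\nu,\mu^{-j})$, while her rewards keep their true means.

(a) Each $x^j_k$ is a polynomial in $\mu$, and $\mu$ is a limit of strict instances with rankings $\succ$. Both inequalities pass to the limit.

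(b) Let $\mu^\circ$ have rankings $\succ$ and rows equally spaced across $I_\delta$. Set $\mu'=(1-\lambda)\mu+\lambda\mu^\circ$ with $\lambda=(K-1)\Delta/\delta$. Then $\mu'$ has rankings $\succ$ and gap at least $\Delta$, and its entries are within $h=K\Delta$ of those of $\mu$.

Bernoulli laws with means in $[\frac14,\frac34]$ at distance at most $h$ have divergence at most $16h^2/3$. There are $MT$ observations. By Pinsker's inequality, the laws of play under $\mu$ and $\mu'$ are within $2h\sqrt{MT}$ in total variation. The same holds after replacing row $j$ by $\nu$ in both.

Passing from $\mu'$ to $\mu$ therefore changes each inner product in (1) and (2) by at most $3h\sqrt{MT}$. It changes $W$ by at most $Mh$. ∎

At an instance with ties, a single allocation must thus compete with RSD under every tie-breaking.

## 3. Semi-heterogeneous setting

**Theorem 1.** *Let $M\ge3$ and $\Delta>0$. If a profile is $(1,R,\varepsilon)$-robust on the instances with entries in $I_\delta$ and gap at least $\Delta$, then*
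$$\frac{R}{\lfloor M/3\rfloor}+\varepsilon\ \ge\ T\Big(\frac\delta{18}-26K\Delta\sqrt{MT}\Big).$$

Letting $\Delta\to0$ shows that every gap-free guarantee has $R=\Omega(\delta MT)$ or $\varepsilon=\Omega(\delta T)$. These orders are the largest possible, since any assignment without collisions is within $\delta$ of every player's best arm.

Taking $\Delta=\delta/(936K\sqrt{MT})$ leaves $\delta T/36$ on the right. Hence, for $a<2$, no algorithm has both $R$ and $\varepsilon$ bounded by $C(M,K,\delta)\,\Delta^{-a}\,\mathrm{polylog}(T)$. The exponent achieved by RSD-GT is optimal.

The proof uses the pattern of liked arms from Example 1 of Lin et al. (2024). An algorithm could try to learn who values an arm most by making her pay in collisions. As in the theory of money burning (McAfee and McMillan, 1992; Hartline and Roughgarden, 2008), the payment cancels the benefit.

**Proof.** We may assume $K\Delta\le\delta$, since otherwise the right side is negative. Let $b=(1-\delta)/2$, $\theta=\delta/3$ and $G=\lfloor M/3\rfloor$.

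Form $G$ disjoint groups, each with three players and three arms. Every mean equals $b$, except that in each group:

- player 1 has a bonus $2\theta$ on arms 1 and 2;
- player 2 has a bonus $t_2$ on arm 1;
- player 3 has a bonus $t_3$ on arm 2.

All the bonuses $t_2,t_3$ are independent and uniform on $\{\theta,3\theta\}$. Each player ranks arm 3 of her group immediately after her bonus arms. Each leftover player ranks a private arm first.

*The benchmark.* If player 1 ranks arm 2 first, the six orders of the group show that the three players obtain their bonuses with probabilities $\frac23,\frac56,\frac12$. The opposite ranking exchanges the last two numbers. Break her tie in favour of the larger of $t_2,t_3$. The expected RSD bonus of the group is then
$$\tfrac23\cdot2\theta+\tfrac56\cdot\tfrac{5\theta}2+\tfrac12\cdot\tfrac{3\theta}2=4\theta+\tfrac\theta6 .$$

*The algorithm.* A player with bonus $t$ earns $b+ty-p$ per round. Here $y$ is the frequency with which she is alone on a bonus arm, and $p\ge0$ is $b$ times her collision frequency.

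Consider player 2 or 3, and fix all other bonuses. Let $(y,p)$ and $(y',p')$ be her values when her bonus is $\theta$ and $3\theta$ respectively. By (2), $\theta y-p\ge\theta y'-p'-\bar\varepsilon$. Therefore
$$(\theta y-p)+(3\theta y'-p')\le2\theta(y+y')+\bar\varepsilon-2p .$$
Averaged over the bonuses, her earnings above $b$ are at most $2\theta\,\mathbb E[y]+\bar\varepsilon/2$. Those of player 1 are at most $2\theta\,\mathbb E[y]$. The three frequencies $y$ sum to at most $2$, so the group earns at most $4\theta+\bar\varepsilon$ above $3b$.

Leftover players earn at most $b$. Averaging (1) gives $\bar R/G+\bar\varepsilon\ge\theta/6=\delta/18$. Lemma 1(b) and $M/G\le5$ finish the proof. ∎

## 4. Heterogeneous setting

### 4.1 No constant fraction is attainable

Theorem 1 leaves open a guarantee of, say, half the RSD welfare. The following construction, proved in Appendix A, excludes it.

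**Proposition 1.** *For all sufficiently large $M$ and all $K\ge M$, there are a nonempty set $J$ of players, a set $A$ of arms, and sets $S_i\subseteq A$ for $i\in[M]$, such that:*

1. *$|A|\le4800\,|J|/\log_2M$.*
2. *For each $j\in J$ there is a profile of rankings, in which every player $i$ ranks $S_i$ above all other arms, under which RSD gives $j$ an arm of $S_j$ with probability at least $\frac14$.*

Only an $O(1/\log M)$ fraction of $J$ can be served at once. Yet any one member can be served with constant probability, by a tie-breaking fixed before the order is drawn.

**Theorem 2.** *There is a universal constant $C$ such that, for $K\ge M\ge2$, every profile that is $(\rho,R,\varepsilon)$-robust on all strict instances satisfies*
$$\rho\le\frac C{\log M}+\frac{4(R+M^2\varepsilon)}T .$$

The proof lets one player exaggerate her values until she dominates the welfare. A similar device appears in Filos-Ratsikas et al. (2014) and in Theorem 4 of Boursier and Perchet (2020).

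**Proof.** Since $\rho\le1$, the choice of $C$ covers small $M$. Otherwise apply Proposition 1, and let $\mu^i=M^{-2}\mathbf 1_{S_i}$ for every $i$.

Fix $j\in J$ and set $\mu'=(\mathbf 1_{S_j},\mu^{-j})$. The rankings given for $j$ are compatible with $\mu'$ and yield $W\ge\frac14$. Under $\mu'$, the other players together earn at most $1/M$ per round. So (1) gives
$$\sum_{k\in S_j}x^j_k(\mu')\ge\frac\rho4-\frac1M-\frac RT .$$
Now apply (2) at $\mu$ with $\nu=\mathbf 1_{S_j}$, and multiply by $M^2$:
$$\sum_{k\in S_j}x^j_k(\mu)\ge\frac\rho4-\frac1M-\frac{R+M^2\varepsilon}T .$$
This holds for all $j\in J$ at the same instance $\mu$. The left sides sum to at most $|A|\le4800|J|/\log_2M$, which proves the claim. ∎

We have not optimized $C$, and the bound is informative only for very large $M$. For every $M\ge3$, Theorem 1 with $\delta=\frac12$ and regret $R+(1-\rho)MT$ already gives $\rho^*\le1-\frac1{180}$.

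### 4.2 Description of Copies-GT

We now outline an algorithm that matches Theorem 2. Appendix B specifies it fully.

**Exploration and communication.** Each player estimates her means and merges the arms she cannot separate. The players exchange the resulting weak orders through collisions.

**Exploitation.** As in Lin et al. (2024), each arm is split into about $\log_2M$ copies, and each player receives a share of one arm. This rule alone leaves a player idle most of the time, and she would then take a free arm. We add a share spread over her best arms, large enough that she prefers the allocation to being punished.

**Punishment.** Random inspections detect departures from the schedule and trigger a permanent punishment, as in RSD-GT. The deviator's means are unknown, so the punishment limits her use of every arm simultaneously.

### 4.3 Theoretical guarantees

**Theorem 3.** *Fix $K\ge M\ge3$ and let $L=\lfloor\log_2M\rfloor+1$. Copies-GT is an $o(T)$-Nash equilibrium, and every player $j$ satisfies*
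$$\mathbb E[\mathrm{Rew}^j_T]\ge\frac{T\,U_j(\mu)}{27L}-o(T).$$
*Both $o(T)$ terms are uniform over strict instances. The players need no identifiers, shared randomness or knowledge of $M$.*

Theorems 2 and 3 together give, with constants independent of $K$,
$$\rho^*(M,K)=\Theta\Big(\frac1{\log M}\Big).$$

The restriction to $M\ge3$ in Theorem 1 is necessary, although two players also pay for selfishness. The following is proved in Appendix C.

**Theorem 4.** *Let $M=2$ and fix $K\ge2$. Every profile that is $(1,R,\varepsilon)$-robust on all strict instances has $R+\varepsilon\ge T^{2/3}/32$. If the players know their indices, there is such a profile with $R+\varepsilon=O(T^{2/3}\sqrt{\log T})$.*

## 5. Conclusion

The minimax exponent of RSD-regret plus deviation gain is $2/3$ for two players and $1$ for three or more. For many players, the benchmark must be divided by a factor of order $\log M$ before a gap-free equilibrium guarantee becomes possible.

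Our proof of Theorem 3 gives no useful rate for its $o(T)$ terms, and finding the optimal rate is open. So is the exact value of $\rho^*(3,3)$.

## Appendix A. Proof of Proposition 1

We place the players at points of a Hamming cube and the arms on its faces. To protect one point, we break ties so that no face inside a shrinking ball around it runs out of arms. A face of dimension $v$ will need only an exponentially small share of arms in $v$, so all dimensions together cost only a constant factor.

### A.1 Construction

Let $m$ be the largest power of two with $2^{80m}\le M$, so that $m>\frac1{160}\log_2M$. Assume $m\ge64$. Set $n=16m$ and $\mathcal D=\{0,1,2,4,\dots,m\}$.

A *word* is an element of $[16]^n$, and $d$ denotes Hamming distance. For $v\in\mathcal D$, a *$v$-face* is a set of words obtained by leaving $v$ coordinates free and fixing the others. There are $N_v=\binom nv16^{n-v}$ such faces, and $\sum_vN_v\le17^n\le2^{66m}$.

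**Players.** A *type* consists of a word $w$ and, for each $v\in\mathcal D$, a set $Q_v$ of $v$ coordinates. Using $\binom nv\le(en/v)^v$ with $v=m2^{-i}$, the binary logarithm of the number of types is at most
$$64m+m\sum_{i\ge0}2^{-i}(5.5+i)=77m .$$
We can therefore choose $J$ with $|J|\ge M/2$ and equally many players of each type.

For each $v\in\mathcal D$, a player in $J$ has one face $F_v$, namely the face through $w$ with free coordinates $Q_v$. Each $v$-face belongs to exactly $|J|/N_v$ players.

**Arms.** Define
$$\lambda_v=\frac{(2v+3)2^{-v}}m\cdot\frac{|J|}{N_v}\ \ge\ \frac{3\cdot2^{13m-1}}m\ \ge\ 2^{12m}.$$
Attach $\lceil2\lambda_v\rceil$ separate arms to each $v$-face, and let $A$ be the set of all these arms. Then
$$|A|\le\frac{3|J|}m\sum_{v\ge0}(2v+3)2^{-v}=\frac{30|J|}m\le\frac M2 .$$
This proves the first point. For $i\in J$, let $S_i$ consist of the arms attached to her faces. For $i\notin J$, let $S_i=\emptyset$.

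**Rankings.** Fix $j\in J$, with word $z$. For a player with word $w$, call a dimension $v\in\mathcal D$ *good* if $w$ agrees with $z$ on at least $v/2$ coordinates of $Q_v$. Dimension $0$ is always good. Every player ranks the arms in this order:

1. the arms of her faces of good dimension, by decreasing dimension;
2. the arms of her other faces;
3. the arms outside $A$;
4. the remaining arms.

### A.2 Load on a face

Generate the RSD order as follows. Each player draws an independent uniform *radius* $r\in\{0,\dots,m-1\}$. The players are sorted by decreasing radius, with ties broken uniformly. By symmetry, the resulting order is uniform.

The *slack* of a player in $J$ is $u=r-d(w,z)$. She *charges* her face $F_v$ if $u\ge0$, $v$ is good, and no good dimension lies in $(v,u]$. She may charge several faces.

**Lemma 2.** *With probability at least $\frac34$, for every $v\in\mathcal D$, every $v$-face is charged by fewer than $2\lambda_v$ players.*

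**Proof.** Fix a $v$-face $F$ and choose one of its players uniformly. Her word $w$ is uniform on $F$, and her sets $Q_{v'}$ for $v'\ne v$ are uniform and independent of $w$. Each free coordinate of $F$ agrees with $z$ with probability $\frac1{16}$, independently. Hence
$$\mathbb P(v\text{ is good})\le2^v16^{-v/2}=2^{-v}.$$

Now condition on $w$, which determines whether $v$ is good. If $d(w,z)\ge m$, she charges nothing. Otherwise, fewer than $\frac1{16}$ of her coordinates disagree with $z$. A union bound over subsets of $Q_{v'}$ shows that each $v'\ne v$ fails to be good with probability at most $2^{v'}16^{-v'/2}=2^{-v'}$.

We count the values of the slack at which she can charge $F$. At most $2v+1$ of them satisfy $u\le2v$. If $2v<u<m$, let $v'$ be the power of two with $v'\le u<2v'$. Then $v'\in\mathcal D\cap(v,u]$, so $v'$ must fail to be good. Each such $v'$ accounts for at most $v'$ values of $u$. The expected number of possible slacks is thus at most
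$$2v+1+\sum_{v'\ge1}v'2^{-v'}=2v+3 .$$

Each slack has probability at most $1/m$, so the expected number of charges on $F$ is at most $\lambda_v$. Different players charge $F$ independently, because their types are fixed and their radii are independent. By the Chernoff bound, $F$ receives $2\lambda_v$ charges or more with probability at most $e^{-\lambda_v/3}$. A union bound gives a total failure probability of at most $2^{66m}\exp(-2^{12m}/3)\le\frac14$. ∎

### A.3 Survival of the target

Call the first $\lceil M/2\rceil$ players in the order *early*. At least $\lceil M/2\rceil$ arms lie outside $A$, so an early player $i$ never takes an arm of $A\setminus S_i$. Let $B(r)$ be the Hamming ball of radius $r$ around $z$.

**Lemma 3.** *On the event of Lemma 2, when an early player with radius $r$ has her turn, every face contained in $B(r)$ still has a free arm.*

**Proof.** We use induction along the order. Let $F\subseteq B(r)$ be a $v$-face, and consider an earlier player $i$ who took one of its arms. Then $F$ is her face $F_v$. Her word lies in $F$ and her radius satisfies $r_i\ge r$, so her slack $u$ is nonnegative.

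All her faces of dimension at most $u$ lie in $B(r_i)$. By induction, they had free arms at her turn. In particular her face of dimension $0$ had one, so the dimension $v$ that she chose is good. No good dimension lies in $(v,u]$, since she would have preferred that face. Hence she charges $F$.

Fewer than $2\lambda_v$ arms of $F$ have therefore been taken, and one is free. ∎

The face $\{z\}$ of player $j$ lies in every ball $B(r)$. She thus obtains an arm of $S_j$ whenever she is early and the event of Lemma 2 holds. This has probability at least $\frac12-\frac14$, which proves Proposition 1. ∎

## Appendix B. Supplementary material for Copies-GT

Here $K\ge M\ge3$ are fixed. All asymptotic terms are uniform over instances and deviations. We write $\mu^j_{(l)}$ for the $l$-th largest mean of player $j$.

### B.1 The allocation

Suppose each player has a weak order on the arms, and fix a priority order on the players. Make $L$ copies of each arm, numbered $1,\dots,L$.

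In turn, each player takes a free copy from her best indifference class that still has one. Within that class she takes the smallest copy number, and then the smallest arm index. Let $k_j$ be the arm that $j$ takes.

This rule and the next lemma are due to Lin et al. (2024, Algorithm 1 and Theorem 3). We include the argument for the case we need.

**Lemma 4.** *Let $\pi$ be the outcome of serial dictatorship for the same priority order and any rankings that refine the weak orders. Then every player $j$ weakly prefers $k_j$ to $\pi(j)$.*

**Proof.** Let $j$ be the first player for whom this fails. Call $i$ a child of $i'$ if $i$ precedes $i'$ and $k_i=\pi(i')$. Since $\pi$ is injective, this defines a forest. All copies of $\pi(j)$ were taken before $j$, so she has children with copy numbers $1,\dots,L$.

Let $i$ be a proper descendant of $j$, with parent $i'$ and copy number $c$. The arm $k_i=\pi(i')$ was available to $i$ in the serial dictatorship, so she weakly prefers $\pi(i)$ to $k_i$. The reverse holds by the choice of $j$. The two arms are thus in the same class, so copies $1,\dots,c-1$ of $\pi(i)$ were taken before $i$.

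By induction on $c$, her subtree has at least $2^{c-1}$ players. The subtree of $j$ then has at least $2^L>M$ players, a contradiction. ∎

Let $K'=\min(K,2M)$, and let $Y_j$ be the first $K'$ arms in the weak order of $j$, with ties broken by index. Set $\alpha=\frac1{27L}$. Set $\beta=1-\alpha$ if $K\ge2M$, and $\beta=\frac89$ otherwise.

There is a lottery over joint pulls under which $j$ is alone on arm $k$ with probability exactly
$$\alpha\,\mathbf 1\{k=k_j\}+\frac\beta{K'}\,\mathbf 1\{k\in Y_j\}.\tag{3}$$

- If $K\ge2M$, the rows of (3) sum to $1$ and its columns to at most $\alpha L+\frac12<1$. The Birkhoff–von Neumann theorem gives the lottery.
- If $K<2M$, play a uniformly random assignment of distinct arms with probability $\frac89$. Otherwise draw a uniform copy number and a uniform residue modulo 3. Each player $j$ with that copy number and an index of that residue pulls $k_j$. The others, of whom there are at least two, collide on one unused arm.

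The *allocation lottery* is the average of these lotteries over all priority orders. The probabilities it gives each player do not depend on how the players are indexed.

Let $O_j$ be the set of arms with a free copy at the turn of $j$. Define
$$V_j=\alpha\,\mathbb E_{\text{order}}\Big[\max_{k\in O_j}\mu^j_k\Big]+\frac\beta{K'}\sum_{l\le K'}\mu^j_{(l)} .$$
This depends only on $\mu^j$ and on the weak orders of the other players. Whatever weak order $j$ reports, the allocation lottery gives her at most $V_j$. Moreover,
$$\max\Big\{\langle\mu^j,y\rangle:\ 0\le y_k\le\tfrac4{9M},\ \textstyle\sum_ky_k\le1\Big\}\le V_j .\tag{4}$$

To see this, let $\bar\mu$ be the average of her $K'$ best means. If $K<2M$, the maximum is at most $\frac89\bar\mu\le V_j$. If $K\ge2M$, it is at most $\frac89\bar\mu+\frac19\mu^j_{(2M)}$. This is at most $V_j$, because $\alpha\le\frac19$ and $O_j$ contains one of her $M$ best arms.

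### B.2 Collective punishment

Punishing all types of an opponent at once is a classical use of approachability (Blackwell, 1956; Shalev, 1994). Here the punishers must do so while observing only their own collisions.

**Lemma 5.** *For each $\tau$ there is a $\tau$-round strategy, Punish, with the following property as $\tau\to\infty$. If $M-1$ players use it, then for every arm $k$ and every strategy of the remaining player, she is alone on $k$ for at most $(\frac4{9M}+o(1))\tau$ rounds in expectation.*

**Proof.** Fix $H$ and use $H$ epochs of length $\ell=\lfloor\tau/H\rfloor$, ignoring the fewer than $H$ leftover rounds. Let $q_{h,k}$ be the fraction of epoch $h$ that the deviator spends on arm $k$. Define probability vectors $p_h$ recursively by
$$p_{h,k}\propto\exp\Big(H^{-1/2}\sum_{h'<h}g_{h',k}\Big),\qquad g_{h,k}=q_{h,k}(1-p_{h,k})^{M-1}.$$

For any gains in $[0,1]$, exponential weights satisfies
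$$\max_k\sum_hg_{h,k}\le\sum_h\langle p_h,g_h\rangle+\sqrt H(1+\log K)$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Also, $p(1-p)^{M-1}\le\frac1M(1-\frac1M)^{M-1}\le\frac4{9M}$ for all $p\in[0,1]$. Since $\sum_kq_{h,k}=1$, every arm $k$ satisfies
$$\frac1H\sum_hg_{h,k}\le\frac4{9M}+\frac{1+\log K}{\sqrt H}.\tag{5}$$

Each punisher $i$ runs this recursion with her own estimates of $q$, obtaining vectors $p^i_h$. During epoch $h$ she draws her arms independently from $p^i_h$. Let $f^i_{h,k}$ be the fraction of the epoch in which she is alone on $k$. Her estimate of $q_{h,k}$ is the projection onto $[0,1]$ of
$$1-\frac{f^i_{h,k}}{p^i_{h,k}(1-p^i_{h,k})^{M-2}} .$$

Given the past and the deviator's current pull, the punishers' pulls are independent. The variance bound for martingales therefore gives
$$\mathbb E\,\Big|f^i_{h,k}-(1-q_{h,k})\,p^i_{h,k}\prod_{i'\ne i}(1-p^{i'}_{h,k})\Big|\le\ell^{-1/2},$$
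where the product is over the other punishers. Likewise, the fraction of the epoch in which the deviator is alone on $k$ is within $\ell^{-1/2}$ of $q_{h,k}\prod_i(1-p^i_{h,k})$ in $L^1$.

All coordinates of $p_h$ and $p^i_h$ are at least $e^{-\sqrt H}/K$ away from $0$ and $1$. The estimates and updates are thus Lipschitz, with constants depending only on $H,M,K$. Induction on $h$ gives $\mathbb E\|p^i_h-p_h\|_1\le C(H,M,K)\,\ell^{-1/2}$.

The deviator's expected frequency alone on $k$ is therefore at most the right side of (5), plus a term that vanishes as $\tau\to\infty$ for fixed $H$. Letting $H$ grow slowly enough with $\tau$ proves the lemma. ∎

### B.3 Description of the algorithm

Let $N=\lceil T^{2/3}\rceil$, $\xi=\sqrt{\log(T)/N}$, $\tau=\lceil\sqrt T\rceil$ and $\eta=T^{-1/8}$. A player who becomes *alarmed* stays so.

**1. Initialization.** Run the protocol Initialize of Boursier and Perchet (2020), which lasts $O(K^2\log T)$ rounds. By their Lemma 14, whatever one deviator does, with probability at least $1-3M/T$ the other players learn $M$ and obtain distinct ranks in $[M]$. These ranks serve as indices, and the unused one is attributed to the deviator.

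**2. Exploration.** Each player pulls every arm $N$ times and sorts her empirical means. She cuts the list wherever consecutive means differ by more than $2\xi$. The pieces are the classes of her weak order.

**3. Communication.** Players wait on the arms equal to their ranks, and ordered pairs communicate in turn. A sender transmits $1$ by pulling the receiver's arm. Each bit is encoded as $10$ or $01$.

Every player sends her weak order to every other player. She then sends the whole list of weak orders that she holds. She becomes alarmed if a message is malformed or a list differs from her own.

**4. Blocks.** The remaining time is divided into blocks of $\tau$ rounds. Each block is preceded by a session with one round per ordered pair, in which the players already alarmed send $1$. A player who receives $1$ becomes alarmed.

- A player who is alarmed at the start of a block runs Punish afresh during it.
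- Any other player computes from her list a deterministic *schedule* of $\tau$ joint pulls, whose frequencies match the allocation lottery up to $O(1/\tau)$. In each round she follows it with probability $1-\eta$, and otherwise *inspects* a uniformly random arm.

A *hit* is a collision on an arm that the schedule leaves empty. A player who records more than $2M\eta^2\tau/K$ hits in a block becomes alarmed at its end.

### B.4 Proof of Theorem 3

Steps 1–3, the sessions and the last incomplete block take $o(T)$ rounds. A failed initialization contributes $O(1)$ to expected rewards. We ignore both.

With full sensing, no deviation affects the law of the other players' weak orders. Hence $\mathbb E[V_j]$ does not depend on the strategy of $j$.

**Reward under cooperation.** Let $\mathcal E$ be the event that all empirical means are within $\xi$ of the true ones. By Hoeffding's inequality, $\mathbb P(\mathcal E)\ge1-2MK/T^2$. On $\mathcal E$, the true rankings refine the weak orders, and means in the same class differ by at most $2K\xi$. By (3), the allocation lottery then gives $j$ at least $V_j-2K\xi$. By Lemma 4, it also gives her at least $\alpha U_j(\mu)-2K\xi$.

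A player records a hit with probability at most $M\eta^2/K$ per round. Since $\eta^2\tau\ge T^{1/4}$, Chernoff and union bounds show that nobody is ever alarmed, with probability $1-o(1)$. Inspections disturb at most $M\eta T$ rounds in expectation. This proves the reward bound of the theorem, and also
$$\mathbb E[\mathrm{Rew}^j_T]\ge T\,\mathbb E[V_j]-o(T).\tag{6}$$

**Reward under deviation.** Let $j$ deviate. She can create collisions but cannot erase them. A message between cooperative players therefore arrives either intact or malformed. If none of them is alarmed after step 3, they all hold the same list, and its cooperative entries are correct.

Call a block *quiet* if no cooperative player is alarmed at its start. Fix a cooperative player $i$. Whenever $j$ pulls an arm left empty by the schedule in a quiet block, $i$ records a hit with conditional probability at least $\eta/K$.

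By the Chernoff bound, the probability that $j$ makes $4M\eta\tau$ or more such pulls in a given block without alarming $i$ is at most $\exp(-M\eta^2\tau/(2K))$. No block is quiet once $i$ is alarmed. So $j$ makes $o(T)$ such pulls in expectation over all quiet blocks.

In any other round of a quiet block in which nobody inspects, she earns at most what the schedule gives her. Up to $o(T)$ in total, quiet blocks thus pay her at most $V_j$ per round.

At most one block starts with some but not all cooperative players alarmed, because the next session alarms them all. In every other block that is not quiet, they all run Punish. By Lemma 5 and (4), her conditional expected reward in such a block is at most $(V_j+o(1))\tau$.

Her expected total reward is therefore at most $T\,\mathbb E[V_j]+o(T)$. Together with (6), this proves the equilibrium property. ∎

## Appendix C. Proof of Theorem 4

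### C.1 Lower bound

We may assume $0<R+\varepsilon\le T/32$. Set $g=4(R+\varepsilon)/T$. All arms other than 1 and 2 have mean $0$. On arms 1 and 2, player 2 has means $(\frac12,\frac34)$. Player 1 has one of the rows
$$\nu_0=(\tfrac12,\tfrac12),\qquad\nu_1=(\tfrac12,\tfrac12+g),\qquad\nu_2=(\tfrac12,\tfrac34+g).$$
Let $Z$ count her pulls of arm 2, and let $\mathbb E_a$ denote expectation when her row is $\nu_a$.

Under $\nu_0$, break her tie in favour of arm 1. Then $W=\frac54$, which is optimal, and each of her pulls of arm 2 loses at least $\frac14$. By (1), $\mathbb E_0[Z]\le4R\le T/8$.

Under $\nu_2$ we have $W=\frac54+\frac g2$. Let $y$ be the frequency with which she is alone on arm 2, and $y_0$ the frequency with which she is alone on neither arm 1 nor arm 2. The welfare per round is at most $\frac54+gy-\frac{y_0}2$, so (1) gives
$$gy-\frac{y_0}2\ge\frac g2-\frac RT .$$

Under $\nu_1$, imitating $\nu_2$ earns her $\frac{1-y_0}2+gy\ge\frac12+\frac g2-\frac RT$ per round. Cooperating earns her at most $\frac12+g\,\mathbb E_1[Z]/T$. By (2) and the choice of $g$, $\mathbb E_1[Z]\ge T/4$.

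The laws of play under $\nu_0$ and $\nu_1$ are thus at total variation distance at least $\frac18$. Pinsker's inequality and the chain rule give
$$\frac1{32}\le\mathbb E_0[Z]\cdot\frac{16g^2}3\le\frac{1024\,R(R+\varepsilon)^2}{3T^2}.$$
Hence $R+\varepsilon\ge T^{2/3}/32$. ∎

### C.2 Upper bound

The players run step 2 of Copies-GT and send each other their weak orders. A malformed message is read as total indifference.

If two distinct arms can be chosen from their respective top classes, they pull the lexicographically first such pair until the end. Otherwise both top classes are the same single arm. They then alternate on it, and the waiting player pulls an arm of her second class.

Define $P_j=\mu^j_{(1)}$ if the top class of $j$'s opponent has several arms. If that class is $\{k\}$, define
$$P_j=\tfrac12\Big(\mu^j_{(1)}+\max_{k'\ne k}\mu^j_{k'}\Big).$$
In the second case the opponent occupies $k$ at least every other round, whatever $j$ sends. In both cases, no strategy of $j$ earns more than $TP_j+1$ in expectation after the exchange. She also cannot affect the law of $P_j$.

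On the event $\mathcal E$ of Appendix B.4, cooperation earns her at least $P_j-2K\xi$ per round on average. On the same event $U_j(\mu)\le P_j$, because a single-arm top class is the opponent's true favourite.

Both $R$ and $\varepsilon$ are therefore $O(N+\xi T)=O(T^{2/3}\sqrt{\log T})$. ∎
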